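\documentclass[11pt,fleqn]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\title{\bf Short proofs of the axiomatizations of the Diversity Owen value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\baselineskip 17pt

\begin{abstract}
He, Shan and Sun (arXiv:2505.24171, 2025) repair the proofs of two axiomatizations of the Diversity Owen value due to B\'eal, Diss and Tido Takeng, and add a third. This note gives short proofs of all three, with the same axioms and on the same domain of TU-games with diversity constraints. The two axiomatizations by fairness follow from a single induction on the number of non-null players, which uses neither Harsanyi dividends nor a case distinction. For the axiomatization by balanced contributions, we shorten the argument of He, Shan and Sun.

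\bigskip
\noindent {\bf Keywords}: Diversity Owen value; Axiomatization; Fairness; Null player

\medskip
\noindent {\bf AMS subject classification:} 91A12

\noindent {\bf JEL classification:} C71
\end{abstract}

\section{Introduction, definitions and notation}

The Diversity Owen value of \cite{BDDT} shares the worth of a game in which cooperation requires a quota of members from every community. \cite{BDT} state two axiomatizations of this value. \cite{HSS} find gaps in both uniqueness proofs, close them, and obtain a third axiomatization. The purpose of this note is to prove these results more simply. We begin with the definitions.

A \emph{TU-game} $(N,v)$ consists of a finite player set $N$ and a map $v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$. We write $S\cup i$ and $S\setminus i$ for $S\cup\{i\}$ and $S\setminus\{i\}$, and $\mathbf{0}$ for a game that vanishes identically. Player $i$ is \emph{null} if $v(S\cup i)=v(S)$ for every $S\subseteq N\setminus i$, and $A(v)$ denotes the set of players who are not null. Players $i$ and $j$ are \emph{symmetric} if $v(R\cup i)=v(R\cup j)$ for every $R\subseteq N\setminus\{i,j\}$.

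In a \emph{TU-game with diversity constraints} $(N,v,\B,d)$, the players are partitioned into communities $\B=\{B_1,\dots,B_m\}$, and $d=(d_1,\dots,d_m)$ lists integer quotas with $1\le d_k\le |B_k|$. The class of all such games is $GD$. As in \cite{HSS}, the player set is arbitrary, so a player outside $N$ is always available. A \emph{value} $f$ assigns a vector in $\mathbb{R}^N$ to each $(N,v,\B,d)\in GD$. When the other data are clear, we denote the game by $v$ and this vector by $f(v)$.

Call a coalition $S$ \emph{diverse} if it meets every quota, that is, $|S\cap B_k|\ge d_k$ for all $k$. Clearly $N$ is diverse, and the following properties hold.
\begin{itemize}
\item[(D1)] Every superset of a diverse coalition is diverse.
\item[(D2)] If $i,j\in B_k$ and $R\subseteq N\setminus\{i,j\}$, then $R\cup i$ is diverse if and only if $R\cup j$ is.
\end{itemize}
A game is \emph{diverse} if it vanishes on all non-diverse coalitions. For any $v$, let $v^d$ be the diverse game that agrees with $v$ on the diverse coalitions.

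A player $i\in B_k$ is \emph{out} if $|B_k|>d_k$. For such a player, $v_{-i}\in GD$ is obtained by restricting $v$ and $\B$ to $N\setminus i$ and keeping $d$. In the other direction, adding a player $l\notin N$ to $B_k$ and keeping $d$ gives the game $v_{+l}\in GD$ defined by $v_{+l}(S)=v(S\setminus l)$. In this game $l$ is null, all members of $B_k\cup l$ are out, and $(v_{+l})_{-l}=v$. If $v$ is diverse, then so are $v_{-i}$ and $v_{+l}$.

The Shapley value $Sh$ \citep{Shapley} pays each player her marginal contribution to her predecessors, averaged over all orders of $N$. The Owen value $Ow$ \citep{Owen} averages only over the orders in which the members of each community are consecutive. The \textbf{Diversity Owen value} is
\[
DOw(N,v,\B,d)=Ow(N,v^d,\B).
\]

The axioms are as follows. The last one is from \cite{HSS} and the others are those used by \cite{BDT}. In each of them, $v$ and $w$ range over games in $GD$ with the same $(N,\B,d)$.

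\textbf{Efficiency (E).} $\sum_{i\in N}f_i(v)=v(N)$.

\textbf{Null Player Out for Preserving-Diversity Games (NPOPD).} If $v$ is diverse and $i$ is null and out, then $f_j(v)=f_j(v_{-i})$ for all $j\in N\setminus i$.

\textbf{Fairness within Component (FwC).} If $i,j\in B_k$ are symmetric in $v$, then $f_i(v+w)-f_i(w)=f_j(v+w)-f_j(w)$.

\textbf{Fairness through Diversity (FD).} The sum $\sum_{i\in B_k}\big(f_i(v+w)-f_i(w)\big)$ is the same for all $k$.

\textbf{Independence from Non-Diverse Coalitions (INDC).} If $v^d=w^d$, then $f(v)=f(w)$.

\textbf{Equality through Diversity (ED).} The sum $\sum_{i\in B_k}f_i(v)$ is the same for all $k$.

\textbf{Intra-coalitional Balanced Contributions with Out Players for Preserving Diversity (IBCOPPD).} If $v$ is diverse and $i,j\in B_k$ are distinct out players, then
\begin{equation}\label{bc}
f_i(v)-f_j(v)=f_i(v_{-j})-f_j(v_{-i}),
\end{equation}
and, in addition, $f_i(v_{-j})=0$ whenever $i$ is null in $v_{-j}$.

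\textbf{Null Player for Diverse Games (ND).} If $v$ is diverse and $i$ is null, then $f_i(v)=0$.

We keep the numbering of \cite{HSS} for the three axiomatizations.

\begin{theorem}[\citealp{BDT,HSS}]\label{thm1}
A value on $GD$ satisfies \textbf{E}, \textbf{FwC}, \textbf{FD}, \textbf{INDC} and \textbf{NPOPD} if and only if it is $DOw$.
\end{theorem}

\begin{theorem}[\citealp{BDT,HSS}]\label{thm2}
A value on $GD$ satisfies \textbf{E}, \textbf{IBCOPPD}, \textbf{ED} and \textbf{INDC} if and only if it is $DOw$.
\end{theorem}

\begin{theorem}[\citealp{HSS}]\label{thm3}
A value on $GD$ satisfies \textbf{E}, \textbf{FwC}, \textbf{FD}, \textbf{INDC} and \textbf{ND} if and only if it is $DOw$.
\end{theorem}

The difficulty in these theorems is uniqueness, which we treat in Sections \ref{sec2} and \ref{sec3}. Existence is known, and we verify it here only to keep the note self-contained. For this we use the standard facts that $Sh$ is efficient and additive, pays symmetric players equally and null players nothing \citep{Shapley}, and has balanced contributions, that is, satisfies \eqref{bc} for any two players of any TU-game \citep{Myerson}. No other result is taken from the literature.

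\begin{lemma}\label{exist}
$DOw$ satisfies all eight axioms above.
\end{lemma}

\begin{proof}
Define a TU-game on $B_k$ by $v^{(k)}(S)=v^d(S\cup(N\setminus B_k))$. A diverse coalition meets every community. Hence, in the orders that define $Ow$, a member of $B_k$ contributes nothing to $v^d$ unless $B_k$ comes last. This happens in a fraction $1/m$ of these orders, among which all orders of $B_k$ occur equally often. Therefore
\[
DOw_i(v)=\tfrac1m\,Sh_i(B_k,v^{(k)})\qquad\text{for } i\in B_k.
\]
Each community thus receives $v(N)/m$, which gives \textbf{E}, \textbf{ED} and \textbf{FD}. \textbf{INDC} holds by definition. The map $v\mapsto v^{(k)}$ is additive and, by (D2), preserves the symmetry of two members of $B_k$. This gives \textbf{FwC}.

Now let $v$ be diverse. A null player of $v$ in $B_k$ is null in $v^{(k)}$, which gives \textbf{ND} and hence the second clause of \textbf{IBCOPPD}. If $i\in B_k$ is out, then $(v_{-i})^{(k)}$ is the restriction of $v^{(k)}$ to $B_k\setminus i$, so \eqref{bc} is inherited from $Sh$. Finally, let $i\in B_k$ be null and out. The equality in \textbf{NPOPD} follows for $j\in B_k\setminus i$ from \eqref{bc} and \textbf{ND}, and for $j\in B_q$ with $q\ne k$ from $(v_{-i})^{(q)}=v^{(q)}$.
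\end{proof}

\section{On Theorems \ref{thm1} and \ref{thm3}}\label{sec2}

We first explain where our proof departs from the earlier ones. Every game is a unique linear combination of the unanimity games $u_T$, $T\neq\emptyset$, where $u_T(S)$ is $1$ if $T\subseteq S$ and $0$ otherwise. The coefficients are the Harsanyi dividends. \cite{HSS} prove Theorems \ref{thm1} and \ref{thm3} by two separate inductions on the number of nonzero dividends, a method used for the Shapley value by \cite{Young}, \cite{Brink} and \cite{Casajus}. Their proof of Theorem \ref{thm3} has three cases, one of them subdivided, according to how the coalitions with nonzero dividend meet a community. The obstacle appears in their Counterexample~1.

\begin{example}\label{ex}
Let $\B=\{\{1,2\},\{3,4\}\}$, $d=(1,1)$ and $v=a\,u_{\{1,3\}}+b\,u_{\{2,4\}}$ with $ab\ne0$. Players $1$ and $2$ are symmetric in neither summand, so \textbf{FwC} does not allow us to delete a summand when comparing their payoffs. It does allow us to replace $v$ by $w=b\,u_{\{2,4\}}-a\,u_{\{2,3\}}$, but $w$ still has two nonzero dividends.
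\end{example}

The game $w$ is nevertheless simpler than $v$, because player $1$ has become null. Our observation is that, in any diverse game and for any two non-null members of a community, one of the two can be made null in this way while all null players stay null. We therefore count non-null players instead of dividends.

The game \eqref{w} below extends to arbitrary diverse games the auxiliary game that \cite{HSS} build from dividends in their Case~3, in order to reduce that case to their Case~2. Similar exchanges of one player for another occur in the literature on fairness and the Shapley value. Also related is the proof of Young's theorem by \cite{Pinter}, which avoids dividends by enlarging a set of symmetric players one player at a time.

\subsection{The proof of uniqueness in Theorem \ref{thm3}}

\begin{proof}[Proof of Theorem \ref{thm3}]
Let $f$ satisfy the five axioms, fix $(N,\B,d)$, and put $g=f-DOw$. By \textbf{ND} we have $f(\mathbf{0})=0$. So \textbf{FD} with $w=\mathbf{0}$ and \textbf{E} show that $f$, like $DOw$, pays each community $v(N)/m$. Thus
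\begin{equation}\label{sum}
\sum_{i\in B_k}g_i(v)=0\qquad\text{for all } v \text{ and all } k.
\end{equation}
By \textbf{INDC}, it is enough to prove $g(v)=0$ for diverse $v$. We use strong induction on $|A(v)|$. Let $v$ be diverse, and assume that $g$ vanishes on all diverse games with fewer non-null players.

Fix a community $B_k$. For any distinct $i,j\in A(v)\cap B_k$, define a game $w$ by setting, for each $R\subseteq N\setminus\{i,j\}$,
\begin{equation}\label{w}
w(R)=w(R\cup i)=0,\qquad w(R\cup j)=w(R\cup\{i,j\})=v(R\cup j)-v(R\cup i).
\end{equation}
This game has three properties.
\begin{itemize}
\item[(a)] \emph{$w$ is diverse.} If $v(R\cup j)-v(R\cup i)\neq0$, then $R\cup i$ or $R\cup j$ is diverse. By (D2) and (D1), both $R\cup j$ and $R\cup\{i,j\}$ are then diverse.
\item[(b)] \emph{$A(w)\subseteq A(v)\setminus i$.} Player $i$ is null in $w$ by \eqref{w}. If $h$ is null in $v$, then $h\notin\{i,j\}$, and replacing $R$ by $R\cup h$ changes none of the worths in \eqref{w}. So $h$ is null in $w$.
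\item[(c)] \emph{$i$ and $j$ are symmetric in $v-w$.} Indeed, $(v-w)(R\cup j)=v(R\cup i)=(v-w)(R\cup i)$.
\end{itemize}
By (a), (b) and the induction hypothesis, $g(w)=0$. By (c) and \textbf{FwC}, applied to both $f$ and $DOw$,
\[
g_i(v)-g_j(v)=g_i(w)-g_j(w)=0.
\]
Hence $g(v)$ is constant on $A(v)\cap B_k$; this is also true, trivially, when that set has fewer than two elements. By \textbf{ND}, $g(v)$ vanishes on the rest of $B_k$. Now \eqref{sum} forces $g(v)$ to vanish on all of $B_k$. Since $k$ was arbitrary, $g(v)=0$.
\end{proof}

The proof never changes $(N,\B,d)$. For $m=1$ and $d_1=1$, every game is diverse, \textbf{FD} and \textbf{INDC} are vacuous, and $DOw=Sh$. The same lines then prove the theorem of \cite{Brink} that efficiency, fairness and the null player property characterize the Shapley value on the class of all TU-games on $N$.

\subsection{The proof of uniqueness in Theorem \ref{thm1}}

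No second induction is needed. We only have to derive \textbf{ND} from \textbf{E} and \textbf{NPOPD}. This implication is Lemma~1 of \cite{HSS}, and we reprove it using their device of adding a null player.

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $f$ satisfy the five axioms, and let $i\in B_k$ be null in a diverse game $v$. If $i$ is out, then \textbf{E} and \textbf{NPOPD} give
\[
f_i(v)=v(N)-\sum_{j\in N\setminus i}f_j(v_{-i})=v(N)-v(N\setminus i)=0.
\]
In general, add a player $l$ to $B_k$. Both $i$ and $l$ are null and out in the diverse game $v_{+l}$. So $f_i(v)=f_i(v_{+l})$ by \textbf{NPOPD}, and $f_i(v_{+l})=0$ by the computation above. Thus $f$ satisfies \textbf{ND}, and $f=DOw$ by Theorem \ref{thm3}.
\end{proof}

\section{On Theorem \ref{thm2}}\label{sec3}

The usual uniqueness argument for balanced contributions \citep{Myerson} removes one player at a time. Here it stops when $|B_k|=d_k$, since no member of $B_k$ is then out. \cite{HSS} overcome this by adding a null player $l$ to $B_k$. They show that $l$ receives nothing, determine the payoffs of $B_k$ in the enlarged game, and carry these back to the original game. We use the same enlarged game, but none of its payoffs has to be determined: their differences suffice.

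\subsection{The proof of uniqueness in Theorem \ref{thm2}}

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $f$ satisfy the four axioms and put $g=f-DOw$. By \textbf{E} and \textbf{ED}, equation \eqref{sum} holds throughout $GD$. Moreover,
\begin{equation}\label{zero}
f(N,\mathbf{0},\B,d)=0\qquad\text{for all }(N,\B,d).
\end{equation}
To see this for a player $i$, add a player $l$ to her community and apply the second clause of \textbf{IBCOPPD} to the pair $i,l$ in $\mathbf{0}_{+l}$. Since $DOw$ also satisfies \eqref{bc} and \eqref{zero}, so does $g$.

By \textbf{INDC}, it is enough to show that $g(v)$ vanishes on $B_k$ for every diverse game $v$ and each of its communities $B_k$. We use induction on $|B_k|-d_k$. In view of \eqref{sum}, at each stage we need only show that $g(v)$ is constant on $B_k$.

\emph{Induction basis}: Let $|B_k|=d_k$. Add a player $l$ to $B_k$ and put $z=v_{+l}$. Every coalition with nonzero worth in $v$ contains $B_k$, so $z_{-i}=\mathbf{0}$ for all $i\in B_k$, whereas $z_{-l}=v$. Applying \eqref{bc} and \eqref{zero} to $g$ in the game $z$, we get
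\[
g_i(z)-g_j(z)=0\quad\text{and}\quad g_i(z)-g_l(z)=g_i(v)\qquad\text{for all } i,j\in B_k.
\]
Hence $g_i(v)$ is the same for all $i\in B_k$.

\emph{Induction step}: Let $|B_k|>d_k$. For distinct $i,j\in B_k$, equation \eqref{bc} and the induction hypothesis give $g_i(v)-g_j(v)=g_i(v_{-j})-g_j(v_{-i})=0$.
\end{proof}

The second clause of \textbf{IBCOPPD} served only to establish \eqref{zero}. Replacing that clause by \eqref{zero} gives the weaker axiom \textbf{IBCOPPD$^-$} of \cite{HSS}, so the same proof yields their last result.

\begin{corollary}[\citealp{HSS}]
A value on $GD$ satisfies \textbf{E}, \textbf{IBCOPPD$^-$}, \textbf{ED} and \textbf{INDC} if and only if it is $DOw$.
\end{corollary}

\end{document}
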